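# Lag-free online variance estimation in particle smoothers: the EulVar estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an estimator, EulVar, of the variance and the bias of online particle smoothers that use backward sampling, such as PaRIS. It needs a single run, takes $O(N)$ time and memory per iteration for $N$ particles, and has no lag or other tuning parameter. The analysis assumes a strongly mixing model, an additive functional with bounded terms, and a smoother that has weights bounded above and below and performs multinomial resampling and backward sampling at every step. We prove that the $L^2$ error of the estimator after $n$ steps is at most $C\sqrt n+\delta_Nn$, where $\delta_N\to0$. If the asymptotic variance grows linearly, the relative error therefore vanishes as $n$ and $N$ tend to infinity at arbitrary relative speeds. In that case, bias-corrected confidence intervals have asymptotically exact coverage for $n=o(N^3/\log^{10}N)$, whereas uncorrected intervals can have vanishing coverage once $n/N\to\infty$.

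## 1. Introduction

This paper develops a method for measuring, online and from one run, the Monte Carlo error of a *particle smoother*. Such sequential Monte Carlo (SMC) algorithms approximate posterior expectations of *additive functionals* of a hidden path. Score functions and the statistics of the EM algorithm have this form, which makes additive smoothing central to parameter inference in state-space models [1]. Tracing ancestral lines gives an unstable approximation, because the lines coalesce. Stable algorithms use *backward sampling* to link each particle to several parents. Examples of linear cost are PaRIS [17], AdaSmooth [15], and the Markov chain Monte Carlo (MCMC) smoothers of Dau and Chopin [4].

For particle *filters*, single-run variance estimation began with Chan and Lai [3], who group the particles by their time-zero ancestors; see [13, 7, 2] for refinements. This estimator collapses when only one such ancestor is left. Olsson and Douc [16] group the particles by their ancestors a fixed number of generations back, and the ALVar estimator of Mastrototaro and Olsson [14] selects this lag automatically. The aim of [14] is an estimator that is online, linear in $N$, free of calibration, and reliable over arbitrarily long runs. Its analysis concerns a fixed horizon, and the long-run behaviour is supported there by heuristics and simulations.

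Discarding old generations is appropriate for a filter, which forgets old errors. In additive smoothing, every generation makes a permanent contribution to the error. Moreover, part of the error comes from the backward draws, which the genealogy does not record. The closest previous work is that of Janati El Idrissi, Le Corff and Petetin [12], who estimate the asymptotic variance of the filter and of the forward-filtering backward-smoothing algorithm. Their estimators cost at least $N^2$ operations per iteration and are shown to be consistent at a fixed horizon. Dubarry and Douc [8] obtain variance estimates for a different, offline smoother. To our knowledge, no single-run variance estimator of linear cost is available for PaRIS or its relatives.

We construct such an estimator in two steps.

1. The particles and their backward links form a graph. We show that the variance is estimated by the sum of the squared influences of its *vertices* minus the same sum over its *edges*. On a genealogical tree this is the Chan–Lai estimator. With backward sampling it remains consistent uniformly in time, so there is no lag to select.
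2. The formula involves the whole past. We evaluate it online by attaching random signs to the graph, as in Hutchinson's trace estimator [11]. One set of signs would normally leave a relative error of order one. Subtracting a discrete stochastic integral, which has mean zero and can be computed recursively, reduces this error to order $n^{-1/2}$.

The resulting algorithm stores six complex numbers per particle. The same numbers yield an estimate of the bias of the smoother. This matters because the bias is generally of order $n/N$ and the standard deviation of order $\sqrt{n/N}$, so a variance estimate alone supports confidence intervals only for $n\ll N$. Under the mixing and boundedness assumptions of Section 2, and when the variance grows linearly, our corrected intervals are valid for $n=o(N^3/\log^{10}N)$.

Section 2 describes the models and smoothers. Section 3 presents the estimator and the main theorems, together with a lag-free variance estimator for the filter. Section 4 gives an explicit example. Appendices A–C contain the remaining proofs.

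## 2. Preliminaries

### 2.1. Notation

All state spaces are standard Borel. We write $x_{m:n}=(x_m,\dots,x_n)$ and $\nu f=\int f\,d\nu$. For a kernel $\mathbf L$, the symbol $\nu\otimes\mathbf L$ denotes the measure $\nu(dx)\mathbf L(x,dx')$. The oscillation of a function or array is denoted by $\operatorname{osc}$. For a random vector $z$, $|z|$ is its Euclidean norm and $\|z\|_p=(\mathbb E|z|^p)^{1/p}$.

The constants $C<\infty$ and $\rho\in(0,1)$ depend only on the number $\varepsilon$ in the assumptions below, and may increase from line to line. We write $x\lesssim y$ for $x\le Cy$. All bounds hold for $N\ge N_0$, where $N_0$ also depends only on $\varepsilon$.

### 2.2. Model setup

Let $\chi$ be a finite nonzero measure on $\mathsf X_0$, and let $\mathbf L_n$ be an unnormalised transition kernel from $\mathsf X_n$ to $\mathsf X_{n+1}$. Define the probability measures
$$\phi_{0:n}\propto\chi\otimes\mathbf L_0\otimes\cdots\otimes\mathbf L_{n-1}.$$
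The last marginal $\phi_n$ of $\phi_{0:n}$ is the *filter*. Given measurable functions $h_m$ with $|h_m|\le1$, we wish to compute
$$S_n=\phi_{0:n}H_n,\qquad H_n(x_{0:n})=\sum_{m=1}^nh_m(x_{m-1},x_m).$$
We use the usual strong mixing condition, which typically requires compact state spaces.

**Assumption 1.** There is $\varepsilon\in(0,1)$ such that every $\mathbf L_n$ has a density $\ell_n$, with respect to a finite nonzero measure on $\mathsf X_{n+1}$, satisfying $\varepsilon\le\ell_n\le1$.

**Example 1 (State-space models).** Let a hidden chain have transition density $q$ and emission density $g$, and take $\ell_n(x,x')\propto q(x,x')g(x',y_{n+1})$. With the corresponding choice of $\chi$, the measure $\phi_{0:n}$ is the posterior law of the path given the observations $y_{0:n}$. No stationarity of the observations is needed.

### 2.3. Sequential Monte Carlo smoothers

Following Dau and Chopin [4], we describe a smoother through random backward matrices. An *update rule* at time $n$ is a randomised procedure that does not depend on $N$. It reads candidates $x_1,x_2,\ldots\in\mathsf X_n$ one at a time and stops after $T$ of them. It then returns a state $\xi\in\mathsf X_{n+1}$, a weight $\omega$, and a probability vector $(\alpha_q)_{q=1}^T$.

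The smoother starts from i.i.d. pairs $(\xi_0^i,\omega_0^i)_{i=1}^N$ with $\tau_0^i=0$, and iterates Algorithm 1. We write $W_n^i=\omega_n^i/\sum_j\omega_n^j$.

> **Algorithm 1** (Online smoother). Independently for $i=1,\dots,N$:
>
> 1. Run the rule on $\xi_n^{J_1},\xi_n^{J_2},\dots$, where the $J_q$ are i.i.d. with law $(W_n^j)_j$. Call its output $\xi_{n+1}^i$, $\omega_{n+1}^i$, $(\alpha_q)$.
> 2. Set $B_{n+1}(i,j)\leftarrow\sum_q\alpha_q\mathbf 1\{J_q=j\}$, storing only nonzero entries.
> 3. Set $\tau_{n+1}^i\leftarrow\sum_jB_{n+1}(i,j)\{\tau_n^j+h_{n+1}(\xi_n^j,\xi_{n+1}^i)\}$.

The estimate of $S_n$ is $S_n^N=\sum_iW_n^i\tau_n^i$, and that of the filter is $\phi_n^N=\sum_iW_n^i\delta_{\xi_n^i}$. Let $\mathcal F_n$ be generated by the algorithm up to time $n$, with $\mathcal F_{-1}$ trivial, and put $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

**Assumption 2.** The initial sample satisfies $\varepsilon\le\omega_0^i\le1$ and $\mathbb E[\omega_0^if(\xi_0^i)]=\mathbb E[\omega_0^i]\,\phi_0f$ for bounded $f$. For every $n$, the rule has the following properties.

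(i) For every input sequence, $\varepsilon\le\omega\le1$ and $\mathbb P(T>d)\le\varepsilon^{-1}(1-\varepsilon)^d$ for all $d\ge0$.

(ii) If the candidates are i.i.d. with any law $\nu$, then for all $f\ge0$,
$$\frac{\mathbb E[\omega\sum_q\alpha_qf(x_q,\xi)]}{\mathbb E[\omega]}=\frac{(\nu\otimes\mathbf L_n)f}{\nu\mathbf L_n1}.$$

(iii) In the same situation, $\mathbb E[\sum_{q\ne q'}\alpha_q\alpha_{q'}f(x_q,x_{q'})]\ge\varepsilon\,\nu^{\otimes2}f$.

Condition (ii) is proper weighting. Condition (iii) requires a second parent with positive probability, and is a version of the support condition in [4]. It excludes plain genealogical tracing.

**Example 2 (Backward-sampling smoothers).** Consider an auxiliary particle filter whose adjustment multipliers $\vartheta_n$ and importance weights are bounded above and away from zero, uniformly in $n$. Rescale both to be at most one.

The rule selects an ancestor by accepting each candidate $x$ with probability $\vartheta_n(x)$. It then proposes and weights $\xi$ as usual. Under the weighted law, the ancestor given $\xi$ has the *backward law* proportional to $\nu(dx)\ell_n(x,\xi)$, which dominates $\varepsilon\nu$. A *backward draw* from this law is obtained by accepting further candidates with probability $\ell_n(x,\xi)$. After decreasing $\varepsilon$, Assumption 2 holds for each of the following choices.

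- *PaRIS* [17]: put mass $1/K$ on each of $K\ge2$ backward draws, with $K$ fixed.
- *AdaSmooth* [15], with resampling and backward sampling at every step: put mass $1/2$ on the ancestor and on one backward draw.
- *MCMC smoothing* [4]: propose the next candidate in an independent Metropolis–Hastings step for the backward law, started at the ancestor. Put mass $1/2$ on the initial and on the final state. The acceptance probability is at least $\varepsilon$.

### 2.4. Estimation of the asymptotic variance

Our targets are the asymptotic variance and bias
$$\sigma_n^2=\lim_{N\to\infty}N\,\mathbb E(S_n^N-S_n)^2,\qquad b_n=\lim_{N\to\infty}N\,\mathbb E(S_n^N-S_n).\tag{2.1}$$
The existence of these limits is part of Theorem 3.3.

A run of Algorithm 1 defines a probability law on index paths,
$$Q_n(i_{0:n})=W_n^{i_n}\prod_{m=1}^nB_m(i_m,i_{m-1}).$$
Evaluating $H_n$ at $x_m=\xi_m^{i_m}$, we have $S_n^N=Q_nH_n$. If each row of $B_m$ is the point mass at the ancestor, the Chan–Lai estimator is
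$$N\sum_{j=1}^N\operatorname{Cov}_{Q_n}(\mathbf 1\{i_0=j\},H_n)^2.\tag{2.2}$$
The estimators of [16, 14] replace $i_0$ by $i_{n-\lambda}$, for a fixed or adaptive lag $\lambda$.

## 3. Main results

### 3.1. The EulVar estimator

A *cell* of generation $m$ is either a vertex $(m,i)$ or, for $m\ge1$, an edge $(m,i,j)$. A path visits the vertex if $i_m=i$, and the edge if in addition $i_{m-1}=j$. For a cell $a$, let $|a|$ be its generation and $\mathbf 1_a$ the indicator of a visit. Put $\operatorname{sgn}a=1$ for vertices and $\operatorname{sgn}a=-1$ for edges. The *mass* and the *influence* of $a$ are
$$\mu_n(a)=Q_n\mathbf 1_a,\qquad I_n(a)=\operatorname{Cov}_{Q_n}(\mathbf 1_a,H_n),$$
both being zero when $n<|a|$. As in the infinitesimal jackknife [9], $I_n(a)$ is the derivative of $S_n^N$ with respect to a log-weight placed on $a$. Define
$$\bar\sigma_n^2=N\sum_a\operatorname{sgn}(a)I_n(a)^2,\qquad \bar b_n=-N\sum_a\operatorname{sgn}(a)\mu_n(a)I_n(a).\tag{3.1}$$

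To interpret these sums, draw two independent paths from $Q_n$. The number of shared vertices minus the number of shared edges is the Euler characteristic of their intersection, which gives the estimator its name. It counts each stretch that the paths travel together exactly once. On a genealogical tree, every edge cancels the vertex it leaves, and $\bar\sigma_n^2$ reduces to (2.2).

Computing (3.1) directly requires a backward pass through the whole graph. To avoid this, attach independent signs $\eta_a$ to the cells, independently of the smoother. They are uniform on $\{1,-1\}$ for vertices and on $\{\sqrt{-1},-\sqrt{-1}\}$ for edges, so that $\eta_a^2=\operatorname{sgn}a$. Put
$$X_n=\sum_a\eta_a\mu_n(a),\qquad G_n=\sum_a\eta_aI_n(a),\qquad X_{-1}=G_{-1}=0.$$
The *EulVar estimators* are
$$\begin{aligned}\hat\sigma_n^2&=N\operatorname{Re}\Big\{G_n^2-2\sum_a\eta_aG_{|a|-1}I_n(a)\Big\},\\ \hat b_n&=-N\operatorname{Re}\Big\{X_nG_n-\sum_a\eta_a\big(X_{|a|-1}I_n(a)+G_{|a|-1}\mu_n(a)\big)\Big\}.\end{aligned}\tag{3.2}$$
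The subtracted sums play the role of the stochastic integral in Itô's formula. They remove almost all interaction between distant generations, without requiring us to specify which generations count as distant.

Each sum in (3.2) is either the $Q_n$-mean of an additive functional of the signs or its covariance with $H_n$. The laws of total expectation and covariance therefore give Algorithm 2. Particle $i$ carries two vectors $\mathbf e_n^i,\mathbf c_n^i\in\mathbb C^3$, which hold these means and covariances conditionally on $i_n=i$. Initially, $\mathbf e_0^i=(\eta_{(0,i)},0,0)$, $\mathbf c_0^i=0$, $X_0=\sum_iW_0^i\eta_{(0,i)}$ and $G_0=0$.

> **Algorithm 2** (EulVar estimator).
>
> 1. Run one iteration of Algorithm 1.
> 2. For all $(i,j)$ with $B_{n+1}(i,j)>0$, draw the new signs and set
> $$\mathbf u^{ij}\leftarrow\mathbf e_n^j+(\eta_{(n+1,i)}+\eta_{(n+1,i,j)})\,(1,X_n,G_n).$$
> 3. For all $i$, set $\mathbf e_{n+1}^i\leftarrow\sum_jB_{n+1}(i,j)\mathbf u^{ij}$ and
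> $$\mathbf c_{n+1}^i\leftarrow\sum_jB_{n+1}(i,j)\big[\mathbf c_n^j+\{\tau_n^j+h_{n+1}(\xi_n^j,\xi_{n+1}^i)-\tau_{n+1}^i\}\mathbf u^{ij}\big].$$
> 4. Set $(X_{n+1},X',X'')\leftarrow\sum_iW_{n+1}^i\mathbf e_{n+1}^i$ and
> $$(G_{n+1},G',G'')\leftarrow\sum_iW_{n+1}^i\{\mathbf c_{n+1}^i+(\tau_{n+1}^i-S_{n+1}^N)\mathbf e_{n+1}^i\}.$$
> 5. Return $\hat\sigma_{n+1}^2=N\operatorname{Re}(G_{n+1}^2-2G'')$ and $\hat b_{n+1}=-N\operatorname{Re}(X_{n+1}G_{n+1}-G'-X'')$.

The additional work is proportional to the number of nonzero entries of $B_{n+1}$. This is $O(N)$ in expectation under Assumption 2, and deterministically in Example 2. No past generation is stored, and the model is not simulated further.

**Proposition 3.1.** *We have $\mathbb E_n\hat\sigma_n^2=\bar\sigma_n^2$ and $\mathbb E_n\hat b_n=\bar b_n$. Under Assumptions 1 and 2, for $n\ge1$,*
$$\|\hat\sigma_n^2-\bar\sigma_n^2\|_2+\|\hat b_n-\bar b_n\|_2\le C\sqrt n.$$

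*Proof.* Let $(x,y)$ be $(I,I)$ or $(\mu,I)$. For any cells $a,a'$, at least one of $x_{|a'|-1}(a)$ and $y_{|a|-1}(a')$ is zero. Hence the corresponding expression in braces in (3.2) equals
$$\sum_{a,a'}\eta_a\eta_{a'}\{x_n(a)-x_{|a'|-1}(a)\}\{y_n(a')-y_{|a|-1}(a')\}.$$
The diagonal terms sum to $\sum_a\operatorname{sgn}(a)x_n(a)y_n(a)$. Given $\mathcal F_n$, the other terms are centred, and are orthogonal for distinct unordered pairs. Write $x_{m,k}=(x_k(a))_{|a|=m}$. The off-diagonal sum then has conditional second absolute moment at most
$$2\sum_{m,m'=0}^n|x_{m,n}-x_{m,m'-1}|^2\,|y_{m',n}-y_{m',m-1}|^2.\tag{3.3}$$
By Lemma A.5 and the Cauchy–Schwarz inequality, each summand has expectation at most $CN^{-2}\rho^{|m-m'|}$. Summing proves the bound. ∎

### 3.2. Theoretical results

Define the bias-corrected smoother $\tilde S_n^N=S_n^N-\hat b_n/N$.

#### 3.2.1. Consistency

The first theorem is non-asymptotic. It shows that the error of $\tilde S_n^N$ is close to a martingale, and that EulVar tracks the quadratic variation of this martingale.

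**Theorem 3.2.** *Let Assumptions 1 and 2 hold. For every $n\ge1$ there is a centred martingale with respect to $(\mathcal F_k)_{k\le n}$, with terminal value $M_n$ and total predictable quadratic variation $\mathcal V_n/N$, such that*
$$\|\hat\sigma_n^2-\mathcal V_n\|_2+N\,\|\tilde S_n^N-S_n-M_n\|_2\le C\Big(\sqrt n+\frac{n\log^5N}{N}\Big).$$

*Proof.* Take $M_n$, $\mathcal V_n$ and $\mathcal B_n$ from (A.5). Propositions 3.1 and B.2 bound $\|\hat\sigma_n^2-\mathcal V_n\|_2$ and $\|\hat b_n-\mathcal B_n\|_2$ by the right-hand side. Lemma A.4 does the same for $N\|S_n^N-S_n-M_n-\mathcal B_n/N\|_2$. ∎

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. The limits (2.1) exist and are $O(n)$. There is a sequence $\delta_N\to0$, depending only on $\varepsilon$, such that for all $n\ge1$,*
$$\|\bar\sigma_n^2-\sigma_n^2\|_2+\|\bar b_n-b_n\|_2\le\delta_Nn,$$
$$\|\hat\sigma_n^2-\sigma_n^2\|_2+\|\hat b_n-b_n\|_2\le C\sqrt n+\delta_Nn.$$

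*Proof.* By Lemma C.1, $\mathcal V_n$ and $\mathcal B_n$ lie within $\delta_Nn$ in $L^2$ of deterministic numbers that do not depend on $N$. These numbers are $O(n)$ by Lemma A.3. Since $N\mathbb EM_n^2=\mathbb E\mathcal V_n$, Lemma A.4 identifies them as $\sigma_n^2$ and $b_n$. Now apply Propositions B.2 and 3.1, enlarging $\delta_N$. ∎

In particular, if $\sigma_n^2/n$ is bounded away from zero, then $\hat\sigma_n^2/\sigma_n^2\to1$ in $L^2$ as $n\wedge N\to\infty$. No upper bound on the horizon is required.

#### 3.2.2. Confidence bounds

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Let $N\to\infty$ and $n=n_N\to\infty$, with $\liminf\sigma_n^2/n>0$.*

*(a) If $n=o(N^3/\log^{10}N)$, then $\mathbb P(\hat\sigma_n^2>0)\to1$,*
$$\frac{\sqrt N(\tilde S_n^N-S_n)}{\hat\sigma_n}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1),\qquad\text{and}\qquad\frac{\hat\sigma_n^2}{N\,\mathbb E(\tilde S_n^N-S_n)^2}\xrightarrow{\ \mathbb P\ }1.$$
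*With $(\bar\sigma_n^2,\bar b_n)$ in place of $(\hat\sigma_n^2,\hat b_n)$, the same holds for $n\ge1$ without the condition $n\to\infty$.*

*(b) If $n/N\to\infty$ and $\liminf|b_n|/n>0$, then for every fixed $z>0$ the uncorrected interval $S_n^N\pm z(|\hat\sigma_n^2|/N)^{1/2}$ contains $S_n$ with probability tending to zero.*

*Proof.* We use the martingale central limit theorem in the following form [10, Corollary 3.1]. The row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the summed conditional variances tend to one in probability and the summed fourth moments tend to zero.

By (A.5), $\sqrt NM_n/\sigma_n$ is the sum of the martingale differences $w_k^lt_k^l/(\sigma_n\sqrt N)$, ordered lexicographically in $(k,l)$. Their conditional variances sum to $\mathcal V_n/\sigma_n^2$, which tends to one in $L^2$ by Lemma C.1. By Lemma A.3, their fourth moments sum to $O(1/(nN))$. Thus $\sqrt NM_n/\sigma_n$ is asymptotically standard normal, and its second moment tends to one.

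By Theorem 3.2,
$$\frac{\sqrt N}{\sigma_n}\|\tilde S_n^N-S_n-M_n\|_2=O\Big(N^{-1/2}+\sqrt{n/N^3}\,\log^5N\Big)\to0.$$
Theorem 3.3 and Slutsky's lemma give (a). The condition $n\to\infty$ was used only to neglect the term $C\sqrt n$ in Theorem 3.3, which is absent for $\bar\sigma_n^2$.

For (b), Lemmas A.4 and C.1 give $S_n^N-S_n=b_n/N+o_{\mathbb P}(n/N)$. The length of the interval is $O_{\mathbb P}(\sqrt{n/N})=o_{\mathbb P}(n/N)$. ∎

### 3.3. Extension to particle filters

When backward links are available, the construction also removes the lag from filter variance estimation. Let $e_n^{i,r}$, $r=1,\dots,R$, be the first coordinate of $\mathbf e_n^i$ for $R$ independent sets of signs on the same run. These numbers cost $O(RN)$ operations per iteration and serve all test functions. Define
$$\hat\sigma_{n,R}^2(f)=\frac NR\sum_{r=1}^R\operatorname{Re}\Big[\Big(\sum_iW_n^i\{f(\xi_n^i)-\phi_n^Nf\}e_n^{i,r}\Big)^2\Big],$$
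and let $\sigma_n^2(f)$ be the asymptotic variance of $\phi_n^Nf$.

**Corollary 3.5.** *Under Assumptions 1 and 2, there is a sequence $\delta_N'\to0$ such that*
$$\sup_{n\ge1}\ \sup_{|f|\le1}\|\hat\sigma_{n,R}^2(f)-\sigma_n^2(f)\|_2\le CR^{-1/2}+\delta_N'.$$

The proof is given at the end of Appendix C.

## 4. An illustration

Let $\nu$ be a probability measure, and let $g$ be bounded above and away from zero. Take $\chi(dx)=g(x)\nu(dx)$ and $\mathbf L_n(x,\cdot)=\chi$. Let $h_m(x,x')=h(x')$, where $\nu(gh)=0$ and $\nu(g^2h)\ne0$, and run PaRIS with proposal $\nu$.

The generations are then independent samples from $\nu$, and the backward draws have law $(W_m^j)_j$. The conditional mean of $S_n^N$ given the particle positions is therefore $\sum_{m=1}^n\phi_m^Nh$. This is a sum of independent self-normalised importance-sampling estimates, so
$$b_n=-n\,\frac{\nu(g^2h)}{(\nu g)^2},\qquad\sigma_n^2\ge n\,\frac{\nu(g^2h^2)}{(\nu g)^2}.$$
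Both parts of Theorem 3.4 apply when $n=N^2$. The coverage of the usual nominal 95% interval tends to zero. That of the corrected interval, computed from the same run, tends to 95%.

Our results do not cover adaptive resampling schedules or models without strong mixing. We have not quantified $\delta_N$, and we do not prove that the horizon restriction in Theorem 3.4(a) is necessary. No numerical experiments are reported.

## Appendix A. Stability of the particle graph

Assumptions 1 and 2 are in force throughout the appendices, and $2\le p\le8$. For an array $z=(z^l)_{l=1}^N$, put $\langle z\rangle=N^{-1}\sum_lz^l$. If the $z^l$ are conditionally i.i.d. and centred vectors, the Marcinkiewicz–Zygmund inequality gives $\|\langle z\rangle\|_p\lesssim N^{-1/2}\|z^1\|_p$, with a constant independent of their dimension.

### A.1. Interpolating laws

We use the classical interpolation between the exact and the particle models [5, 6]. For $k\le n$, put $\beta_{k,n}=\mathbf L_k\cdots\mathbf L_{n-1}1$, with $\beta_{n,n}=1$. Under $\phi_{0:n}$, the path is a Markov chain with transitions
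$$\mathbf M_{k,n}(x,dx')=\mathbf L_k(x,dx')\beta_{k+1,n}(x')/\beta_{k,n}(x).$$
Let $f_{k,n}(x)$ be the conditional mean of $\sum_{r=k+1}^nh_r$ under this chain, given $x_k=x$.

**Lemma A.1.** *For $k\le n'\le n$, we have $\inf\beta_{k,n}\ge\varepsilon\sup\beta_{k,n}$, $\operatorname{osc}f_{k,n}\le C$, and*
$$\operatorname{osc}\log(\beta_{k,n}/\beta_{k,n'})+\operatorname{osc}(f_{k,n}-f_{k,n'})\lesssim\rho^{n'-k}.$$
*As $\nu$ varies, the normalised measures $\nu\mathbf L_k\cdots\mathbf L_{n-1}$ lie within total variation distance $(1-\varepsilon)^{n-k}$ of each other.*

*Proof.* The bound on $\beta_{k,n}$ follows from $\varepsilon\le\ell_k\le1$. For the same reason, $\mathbf M_{k,n}(x,\cdot)$ dominates $\varepsilon$ times a probability measure independent of $x$. It therefore contracts oscillations and total variation distances by $1-\varepsilon$. This proves the last claim. It also shows that the contribution of $h_r$ to $f_{k,n}$ has oscillation at most $2(1-\varepsilon)^{r-k-1}$, whence $\operatorname{osc}f_{k,n}\le C$.

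Next, $\beta_{k,n}/\beta_{k,n'}=\mathbf M_{k,n'}\cdots\mathbf M_{n'-1,n'}\beta_{n',n}$ is constant up to a relative error $C(1-\varepsilon)^{n'-k}$. For $k<r\le n'$, changing the horizon from $n'$ to $n$ reweights the conditional law of $x_{k:r}$ by $(\beta_{r,n}/\beta_{r,n'})(x_r)$. Thus the contribution of $h_r$ to $f_{k,n}-f_{k,n'}$ has oscillation at most $C(1-\varepsilon)^{(r-k)\vee(n'-r)}$. This bound also holds for $r>n'$, and summing over $r$ completes the proof. ∎

Define $Q_{k,n}$ as follows. Choose $i_k=l$ with probability $\pi_k^l\propto\omega_k^l\beta_{k,n}(\xi_k^l)$. Then move backwards using $B_k,\dots,B_1$, and forwards from $x_k=\xi_k^l$ using the kernels $\mathbf M_{r,n}$. Thus $Q_{n,n}=Q_n$, and we set $Q_{-1,n}=\phi_{0:n}$. Put
$$w_k^l=\frac{\omega_k^l\beta_{k,n}(\xi_k^l)}{\mathbb E_{k-1}[\omega_k^l\beta_{k,n}(\xi_k^l)]}\in[\varepsilon^2,\varepsilon^{-2}].$$
The dependence of $w_k$ and $\pi_k$ on $n$ is suppressed. Both $N\pi_k^l$ and $NW_k^l$ lie in $[C^{-1},C]$.

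Given $\mathcal F_{k-1}$, the triples $(\xi_k^l,\omega_k^l,B_k(l,\cdot))$ are i.i.d. Assumption 2(ii)–(iii) applies also to functions of the candidate *indices*. Indeed, given the candidate positions and the internal randomness of the rule, these indices are independent, and each has law $W_{k-1}$ conditioned on its position.

Let $\Phi$ be an $\mathcal F_{k-1}$-measurable function of $(i_{0:k-1},x_{k:n})$, and put $\Phi^l=Q_{k,n}[\Phi\mid i_k=l]$. Given $\mathcal F_{k-1}$, this is a function of the $l$th triple, and Assumption 2 yields
$$Q_{k,n}\Phi=\frac{\langle w_k\Phi\rangle}{\langle w_k\rangle},\qquad\mathbb E_{k-1}[w_k^l\Phi^l]=Q_{k-1,n}\Phi.\tag{A.1}$$
In particular, $\mathbb E_{k-1}[w_k^lB_k(l,j)]=\pi_{k-1}^j$. Moreover, for $j\ne j'$,
$$\mathbb E_{k-1}B_k(l,j)\lesssim N^{-1},\qquad N^{-2}\lesssim\mathbb E_{k-1}[B_k(l,j)B_k(l,j')]\lesssim N^{-2}.\tag{A.2}$$
The lower bound follows from Assumption 2(iii). For the last upper bound, use $\alpha_q\alpha_{q'}\le\mathbf 1\{T\ge q\vee q'\}$, condition on the candidates, and sum the tail bound in Assumption 2(i) over $q\ne q'$.

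### A.2. Contraction and error expansion

For an array $u$ of vectors, define $[u]_p^p=N^{-2}\sum_{i,j}\mathbb E|u^i-u^j|^p$. If $u$ is $\mathcal F_{k-1}$-measurable, (A.2) gives
$$\mathbb E\sum_jB_k(l,j)|u^j-\pi_{k-1}u|^p\lesssim[u]_p^p,\tag{A.3}$$
and the same holds with $W_{k-1}u$ in place of $\pi_{k-1}u$. The next lemma is a vector-valued $L^p$ form of the stability mechanism identified in [17, 4].

**Lemma A.2.** *If $u$ is $\mathcal F_s$-measurable and $s\le n$, then $[B_n\cdots B_{s+1}u]_p\lesssim\rho^{n-s}[u]_p$.*

*Proof.* Put $u_k=B_k\cdots B_{s+1}u$ and $d_k=\min_z\sum_l\pi_k^l|u_k^l-z|^p$. Up to constant factors, $d_k$ equals $N^{-2}\sum_{i,j}|u_k^i-u_k^j|^p$. Let $z$ be the minimiser at time $k-1$.

The identity $1/x=2-x+(x-1)^2/x$ gives $\mathbb E_{k-1}[N/\sum_{l\ge2}w_k^l]\le1+C/N$. By symmetry and conditional independence,
$$\mathbb E_{k-1}d_k\le(1+C/N)\,\mathbb E_{k-1}[w_k^1|u_k^1-z|^p].$$
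Jensen's inequality and Clarkson's inequality $|\frac{x+y}2|^p+|\frac{x-y}2|^p\le\frac12(|x|^p+|y|^p)$ imply
$$|u_k^1-z|^p\le\sum_jB_k(1,j)|u_{k-1}^j-z|^p-2^{-p}\sum_{j,j'}B_k(1,j)B_k(1,j')|u_{k-1}^j-u_{k-1}^{j'}|^p.$$
By (A.1) and (A.2), it follows that $\mathbb E_{k-1}d_k\le(1+C/N)(1-\delta)d_{k-1}$, where $\delta>0$ depends only on $\varepsilon$. Choose $N_0$ large enough and iterate. ∎

Put $\Psi_k=Q_{k,n}H_n$ and $t_k^l=\tau_k^l+f_{k,n}(\xi_k^l)-\Psi_{k-1}$. Then $\Psi_{-1}=S_n$, $\Psi_n=S_n^N$, and $\mathbb E_{k-1}[w_k^lt_k^l]=0$. Define
$$v_{k,n}=\mathbb E_{k-1}[(w_k^1t_k^1)^2],\qquad b_{k,n}=-\mathbb E_{k-1}[(w_k^1)^2t_k^1],\tag{A.4}$$
$$M_n=\sum_{k=0}^n\langle w_kt_k\rangle,\qquad\mathcal V_n=\sum_{k=0}^nv_{k,n},\qquad\mathcal B_n=\sum_{k=0}^nb_{k,n}.\tag{A.5}$$

**Lemma A.3.** *We have $[\tau_k]_p+\|t_k^l\|_p\lesssim1$ and $\|\operatorname{osc}\tau_k\|_p\lesssim\log N$. For $k\le n'\le n$,*
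$$\|v_{k,n}-v_{k,n'}\|_2+\|b_{k,n}-b_{k,n'}\|_2\lesssim\rho^{n'-k}.$$

*Proof.* Write $\tau_k=\sum_{r=1}^kB_k\cdots B_{r+1}g_r$, where $g_r^i=\sum_jB_r(i,j)h_r(\xi_{r-1}^j,\xi_r^i)$ is bounded by one. By Lemma A.2, the $r$th summand has $[\,\cdot\,]_p\lesssim\rho^{k-r}$. Its oscillation therefore has $L^p$ norm at most $2\wedge CN^{2/p}\rho^{k-r}$. Summing gives the two bounds on $\tau_k$.

For $k\ge1$, Lemma A.1 shows that $t_k^l-\{(B_k\tau_{k-1})^l-\pi_{k-1}\tau_{k-1}\}$ is bounded by a constant. Hence (A.3) bounds $\|t_k^l\|_p$. Also $|t_0^l|\le\operatorname{osc}f_{0,n}$.

Finally, $t_k^l=y^l-\mathbb E_{k-1}[w_k^ly^l]$ with $y^l=\tau_k^l+f_{k,n}(\xi_k^l)$. By Lemma A.1, replacing $n$ by $n'$ changes $w_k^l$ by at most $C\rho^{n'-k}$. It changes $t_k^l$ by at most $C\rho^{n'-k}(1+\mathbb E_{k-1}|t_k^l|)$. Substituting in (A.4) proves the last claim. ∎

**Lemma A.4.** *For $n\ge1$, the remainder $\mathcal E_n=S_n^N-S_n-M_n-\mathcal B_n/N$ satisfies*
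$$\|\mathcal E_n\|_2\lesssim\sqrt n/N+n/N^2,\qquad|\mathbb E\mathcal E_n|\lesssim n/N^2.$$

*Proof.* Put $z=\langle w_kt_k\rangle$ and $d=\langle w_k\rangle-1$. By (A.1),
$$\Psi_k-\Psi_{k-1}=\frac z{1+d}=z-zd+zd^2-\frac{zd^3}{1+d}.$$
Conditional independence gives $\mathbb E_{k-1}[zd]=-b_{k,n}/N$ and $\mathbb E_{k-1}[zd^2]=N^{-2}\mathbb E_{k-1}[w_k^1t_k^1(w_k^1-1)^2]$. The last term in the display has $L^2$ norm $O(N^{-2})$.

Thus $r_k=\Psi_k-\Psi_{k-1}-z-b_{k,n}/N$ satisfies $\|r_k\|_2\lesssim N^{-1}$ and $\|\mathbb E_{k-1}r_k\|_2\lesssim N^{-2}$. Since $\mathcal E_n=\sum_kr_k$ and the variables $r_k-\mathbb E_{k-1}r_k$ are orthogonal, both bounds follow. ∎

### A.3. Convergence of masses and influences

Recall the vectors $\mu_{m,k}=(\mu_k(a))_{|a|=m}$ and $I_{m,k}=(I_k(a))_{|a|=m}$, which vanish for $k<m$.

**Lemma A.5.** *For $m\le n$ and $m-1\le k\le n$,*
$$\|\mu_{m,n}-\mu_{m,k}\|_4+\|I_{m,n}-I_{m,k}\|_4\lesssim N^{-1/2}\rho^{k-m}.$$

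The case $k=m-1$ shows that the mass of every generation stays spread over order $N$ particles, however old that generation is.

*Proof.* Let $U=(\mathbf 1_a)_{|a|=m}$, so that $|U|\le\sqrt2$. For $m\le r\le n$, put
$$\mu^{r,n}=Q_{r,n}U,\qquad I^{r,n}=\operatorname{Cov}_{Q_{r,n}}(U,H_n).$$
When $m=0$, terms below that refer to generation $-1$ are omitted.

*Step 1: increments of the masses.* Let $u_r^l=Q_{r,n}[U\mid i_r=l]$. Then $u_r=B_ru_{r-1}$ for $r>m$, so $[u_r]_p\lesssim\rho^{r-m}$. Put $\bar u^l=u_r^l-\pi_{r-1}u_{r-1}$. By (A.1) and (A.3),
$$\|\mu^{r,n}-\mu^{r-1,n}\|_p=\|\langle w_r\bar u\rangle/\langle w_r\rangle\|_p\lesssim N^{-1/2}\rho^{r-m}.\tag{A.6}$$
This argument applies equally if $U$ is replaced by any $\mathcal F_m$-measurable function of $(i_{m-1},i_m)$ for which $\|u_m^l\|_p\lesssim1$.

*Step 2: increments of the influences.* Let $\kappa_r^l$ be the conditional covariance of $U$ and $H_r$ given $i_r=l$. By (A.3), $\|\kappa_m^l\|_4\lesssim1$. For $r>m$,
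$$\kappa_r^l=(B_r\kappa_{r-1})^l+s_r^l,\qquad s_r^l=\operatorname{Cov}_{j\sim B_r(l,\cdot)}\big(u_{r-1}^j,\ \tau_{r-1}^j+h_r(\xi_{r-1}^j,\xi_r^l)\big).$$
The Cauchy–Schwarz inequality and (A.3) with $p=8$ give $\|s_r^l\|_4\lesssim\rho^{r-m}$. Lemma A.2 then gives $[\kappa_r]_4\lesssim(r-m+1)\rho^{r-m}$. We absorb the linear factor by increasing $\rho$.

Apply (A.1) to $(U-\mu^{r-1,n})(H_n-\Psi_{r-1})-I^{r-1,n}$, which is centred under $Q_{r-1,n}$. Its conditional mean given $i_r=l$ is
$$y^l=(B_r\kappa_{r-1})^l-\pi_{r-1}\kappa_{r-1}+s_r^l+\bar u^lt_r^l-\operatorname{Cov}_{\pi_{r-1}}\big(u_{r-1},\tau_{r-1}+f_{r-1,n}(\xi_{r-1})\big).$$
Hence $\mathbb E_{r-1}[w_r^ly^l]=0$ and $\|y^l\|_4\lesssim\rho^{r-m}$. It follows that
$$\|I^{r,n}-I^{r-1,n}\|_4=\Big\|\frac{\langle w_ry\rangle}{\langle w_r\rangle}-\frac{\langle w_r\bar u\rangle\langle w_rt_r\rangle}{\langle w_r\rangle^2}\Big\|_4\lesssim N^{-1/2}\rho^{r-m}.\tag{A.7}$$

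*Step 3: initial values.* Let $Y=Y(i_{m-1})=1+|\tau_{m-1}^{i_{m-1}}-S_{m-1}^N|$. We have
$$|Q_{m,n}[UY]|^2\le2\sum_l(\pi_m^l)^2\sum_jB_m(l,j)Y(j)^2.$$
By (A.3), $\|Q_{m,n}[UY]\|_8\lesssim N^{-1/2}$ and $\|Q_{m,n}Y\|_8\lesssim1$. Step 1, applied to $UY$ and to $Y$, extends these bounds to every $Q_{r,n}$. Consequently, the vector $\Gamma^{r,n}=Q_{r,n}[UY]\,Q_{r,n}Y$ satisfies $\|\Gamma^{r,n}\|_4\lesssim N^{-1/2}$.

Fix a point $x_*\in\mathsf X_r$. By the Markov property, $H_n$ may be replaced in $I^{r,n}$ by
$$\tilde H_n=\tau_{m-1}^{i_{m-1}}-S_{m-1}^N+\sum_{q=m}^rh_q+f_{r,n}(\xi_r^{i_r})-f_{r,n}(x_*).$$
Here $|\tilde H_n|\lesssim(r-m+1)Y$. Thus the coordinates of $\mu^{m,n}$ and $I^{m,n}$ are bounded in absolute value by those of $C\Gamma^{m,n}$. Summing (A.6) and (A.7) proves the lemma for $k=m-1$.

*Step 4: change of horizon.* Let $k\ge m$ and $r=\lfloor(m+k)/2\rfloor$. By Lemma A.1, the law of $i_{0:r}$ under $Q_{r,n}$ has density $1+O(\rho^{k-r})$ with respect to its law under $Q_{r,k}$. The same lemma gives $|\tilde H_n-\tilde H_k|\lesssim\rho^{k-r}$. The coordinates of $\mu^{r,n}-\mu^{r,k}$ and $I^{r,n}-I^{r,k}$ are therefore bounded in absolute value by those of $C(r-m+1)\rho^{k-r}\Gamma^{r,k}$.

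By (A.6) and (A.7), passing from $(r,n)$ to $(n,n)$ and from $(r,k)$ to $(k,k)$ costs at most $CN^{-1/2}\rho^{r-m}$ in $L^4$. Increasing $\rho$ completes the proof. ∎

## Appendix B. Analysis of the vertex–edge formula

In (3.1), group the vertices of generation $m$ with the edges of generation $m+1$. This gives decompositions $\bar\sigma_n^2=\sum_{m=0}^n\bar v_{m,n}$ and $\bar b_n=\sum_{m=0}^n\bar b_{m,n}$.

For two paths, let $\mathbb J=\mathbf 1\{i_m=i_m',\ i_{m+1}\ne i_{m+1}'\}$. The second condition is dropped under a law whose index paths end at generation $m$. With primes marking the second path,
$$\bar v_{m,n}=NQ_n^{\otimes2}[\mathbb J\,(H_n-S_n^N)(H_n'-S_n^N)],\qquad\bar b_{m,n}=-NQ_n^{\otimes2}[\mathbb J\,(H_n'-S_n^N)].\tag{B.1}$$
On a tree, this is the decomposition by coalescence time behind the estimators of Lee and Whiteley [13], whose martingale structure is developed in [7, 2]. On our graph, two paths can separate and meet again, and we must control this effect.

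The bias correction requires the conditional mean of each estimation error to be much smaller than its standard deviation. The next lemma provides both bounds. Let $\lambda=\lceil C_1\log N\rceil$, where $C_1$ is chosen so that $\rho^{\lambda-1}\le1/N$ for the rate $\rho$ in Lemmas A.3 and A.5. This window is used only in the proof.

**Lemma B.1.** *Let $m\le n\le m+\lambda$ and $A=\operatorname{osc}\tau_{m-1}+2\lambda+2$, with $\operatorname{osc}\tau_{-1}=0$. If $\Delta$ is either $\bar v_{m,n}-v_{m,n}$ or $\bar b_{m,n}-b_{m,n}$, then*
$$\mathbb E_{m-1}\Delta^2\lesssim A^4\lambda^4/N,\qquad|\mathbb E_{m-1}\Delta|\lesssim A^2\lambda^3/N.$$

*Proof.* In this proof, $\mathbb E$ and $\mathbb P$ are conditional on $\mathcal F_{m-1}$.

*Step 1: normalisation.* Put
$$\Phi=A^{-1}\Big(\tau_m^{i_m}+\sum_{r=m+1}^nh_r-\Psi_{m-1}\Big),\qquad Z_k=\prod_{r=m}^k\langle w_r\rangle,\qquad Y_k=Z_kQ_{k,n}\Phi.$$
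The choice of $A$ ensures $|\Phi|\le1$. By (A.1), $Z_k$ and $Y_k$ are martingales started from $Z_{m-1}=1$ and $Y_{m-1}=0$.

By Hoeffding's inequality, the event $\mathcal G=\{\frac12\le Z_k\le2\text{ for all }m\le k\le n\}$ fails with probability at most $2(\lambda+1)e^{-N/(C\lambda^2)}$. All variables below are bounded by a fixed power of $N$, because $Z_k^{\pm1}\le\varepsilon^{-2(\lambda+1)}$. The complement of $\mathcal G$ thus contributes $O(N^{-10})$ to each expectation. In expectations of nonnegative terms we may therefore bound factors $Z_k^{\pm1}$ by two, and we do so without further comment. In particular,
$$\mathbb EZ_n=1,\qquad\mathbb EY_n=0,\qquad\mathbb E(Z_n-1)^2+\mathbb EY_n^2\lesssim\lambda/N.\tag{B.2}$$

*Step 2: moments of the masses.* Let $P_k=B_k\cdots B_{m+1}$, with $P_m$ the identity, and put $\zeta_k^j=NZ_kQ_{k,n}(i_m=j)$. Then $\zeta_m^j=w_m^j$. For $k>m$,
$$\zeta_k^j=Z_{k-1}\sum_lw_k^lP_k(l,j).$$
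Given $\mathcal F_{k-1}$, this is a sum of i.i.d. nonnegative terms, each at most $CZ_{k-1}$, with total mean $\zeta_{k-1}^j$. A sum of independent terms in $[0,s]$ with total mean $z$ has second moment at most $z^2+sz$ and third moment at most $z^3+3sz^2+s^2z$. Induction gives
$$\mathbb E\zeta_k^j=1,\qquad\mathbb E(\zeta_k^j)^2\lesssim\lambda,\qquad\mathbb E(\zeta_k^j)^3\lesssim\lambda^2.\tag{B.3}$$

Let $p_k(l,l')=Q_{k,n}^{\otimes2}[\mathbb J\mid i_k=l,\ i_k'=l']$ and $R_k^l=\sum_{l'}p_k(l,l')$. We have $p_k(l,l')\le\sum_jP_k(l,j)P_k(l',j)$ and $\sum_lP_k(l,j)\lesssim\zeta_k^j/Z_k$. By Jensen's inequality, $\langle R_k\rangle\lesssim Z_k^{-2}\langle(\zeta_k)^2\rangle$ and $\langle(R_k)^2\rangle\lesssim Z_k^{-3}\langle(\zeta_k)^3\rangle$. Hence
$$\mathbb E\langle R_k\rangle\lesssim\lambda,\qquad\mathbb E\langle(R_k)^2\rangle\lesssim\lambda^2.\tag{B.4}$$

*Step 3: repeated meetings.* For $k>m$,
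$$p_k(l,l')=\sum_{j,j'}B_k(l,j)B_k(l',j')p_{k-1}(j,j'),\tag{B.5}$$
except that $p_{m+1}(l,l)=0$. Put $\theta_k=Z_{k-1}\sum_lw_k^lp_k(l,l)$, so that $\theta_{m+1}=0$. For $k\ge m+2$, separate the terms $j=j'$ in (B.5) and use $B_k(l,j)^2\le B_k(l,j)$. Equations (A.1) and (A.2) give
$$\mathbb E_{k-1}\theta_k\le\theta_{k-1}+CZ_{k-1}\langle R_{k-1}\rangle.$$
By (B.4), $\mathbb E\theta_k\lesssim\lambda^2$.

*Step 4: the pair process.* For $s,s'\in\{0,1\}$, define
$$D_k=D_k^{ss'}=NZ_k^2\,Q_{k,n}^{\otimes2}[\mathbb J\,\Phi^s(\Phi')^{s'}].$$
The initial value $D_m=\langle(w_m)^2(t_m/A)^{s+s'}\rangle$ is an average of bounded i.i.d. variables. Denote its mean by $d=d^{ss'}$. Then $A^2d^{11}=v_{m,n}$ and $-Ad^{01}=b_{m,n}$.

For $k>m$, write $D_k=Z_{k-1}^2N^{-2}\sum_{l,l'}K(l,l')$, where
$$K(l,l')=Nw_k^lw_k^{l'}\,Q_{k,n}^{\otimes2}[\mathbb J\,\Phi^s(\Phi')^{s'}\mid i_k=l,\ i_k'=l'].$$
Note that $|K(l,l')|\lesssim Np_k(l,l')$. Given $\mathcal F_{k-1}$, the off-diagonal part of $D_k$ is a multiple of a U-statistic in the i.i.d. triples of generation $k$. Applying (A.1) to each path shows that its conditional mean is $(1-1/N)D_{k-1}$. For $k=m+1$, this uses that the second condition in $\mathbb J$ holds automatically when $l\ne l'$.

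By (B.5) and (A.2), the conditional mean of $|K(1,2)|$ given $\mathcal F_{k-1}$ and the first triple is at most $C(B_kR_{k-1})^1$. The analogous bound holds for the second triple. Since $p_k\le1$, we also have $\mathbb E_{k-1}K(1,2)^2\lesssim N\langle R_{k-1}\rangle$. Terms with disjoint index pairs are conditionally independent. The conditional variance of the off-diagonal part is therefore at most
$$CZ_{k-1}^4\{\langle(R_{k-1})^2\rangle+\langle R_{k-1}\rangle\}/N.$$

It follows that $D_k-D_{k-1}$ is the sum of a martingale difference with second moment $O(\lambda^2/N)$ and a term $r_k$, equal to the diagonal part of $D_k$ minus $D_{k-1}/N$. This term satisfies
$$|r_k|\lesssim N^{-1}\{Z_{k-1}\theta_k+\langle(\zeta_{k-1})^2\rangle\}\qquad\text{and}\qquad|r_k|\lesssim Z_{k-1}^2.$$
By (B.3) and Step 3, $\mathbb E|r_k|+\mathbb Er_k^2\lesssim\lambda^2/N$. Summing over at most $\lambda$ steps gives
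$$|\mathbb ED_n-d|\lesssim\lambda^3/N,\qquad\mathbb E(D_n-d)^2\lesssim\lambda^4/N.\tag{B.6}$$

*Step 5: conclusion.* By the Markov property, $H_n-S_n^N$ may be replaced in (B.1) by $A(\Phi-Y_n/Z_n)$. Hence
$$\frac{\bar v_{m,n}}{A^2}=\frac{D_n^{11}}{Z_n^2}-\frac{2Y_nD_n^{01}}{Z_n^3}+\frac{Y_n^2D_n^{00}}{Z_n^4},\qquad-\frac{\bar b_{m,n}}A=\frac{D_n^{01}}{Z_n^2}-\frac{Y_nD_n^{00}}{Z_n^3}.$$
Both expressions are linear in the $D_n^{ss'}$, with coefficients that are smooth in $(Z_n,Y_n)$. On $\mathcal G$, this pair lies in $[\frac12,2]\times[-2,2]$.

Expand to first order at $(Z_n,Y_n,D_n)=(1,0,d)$. The constant terms are $v_{m,n}/A^2$ and $-b_{m,n}/A$, and the linear terms have bounded $\mathcal F_{m-1}$-measurable coefficients. With $e=|Z_n-1|+|Y_n|$, the remainder on $\mathcal G$ is at most $Ce(e+\max_{s,s'}|D_n^{ss'}-d^{ss'}|)$. Since $e\le3$ on $\mathcal G$, both claims follow from (B.2), (B.6) and the Cauchy–Schwarz inequality. ∎

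**Proposition B.2.** *For all $m\le n$, $\|\bar v_{m,n}-v_{m,n}\|_2\lesssim N^{-1/2}\log^4N$. Moreover, for $n\ge1$,*
$$\|\bar\sigma_n^2-\mathcal V_n\|_2+\|\bar b_n-\mathcal B_n\|_2\lesssim\big(\sqrt{n/N}+n/N\big)\log^5N.$$

*Proof.* Put $n_m=n\wedge(m+\lambda)$. Each of $\bar v_{m,n}$ and $\bar b_{m,n}$ is $N$ times a difference of inner products of masses and influences in generations $m$ and $m+1$. By Lemma A.5, replacing $n$ by $n_m$ changes it by $O(1/N)$ in $L^2$. By Lemma A.3, the same is true of $v_{m,n}$ and $b_{m,n}$.

Let $\Delta_m$ be either error in Lemma B.1 at horizon $n_m$. Since $\|A\|_4\lesssim\lambda$ by Lemma A.3,
$$\|\Delta_m\|_2\lesssim\lambda^4/\sqrt N,\qquad\|\mathbb E_{m-1}\Delta_m\|_2\lesssim\lambda^5/N.$$
This proves the first claim. As $\Delta_m$ is $\mathcal F_{m+\lambda}$-measurable, the variables $\Delta_m-\mathbb E_{m-1}\Delta_m$ are orthogonal when their indices differ by more than $\lambda$. Therefore $\|\sum_m\Delta_m\|_2\lesssim\lambda^4\sqrt{n\lambda/N}+n\lambda^5/N$, which proves the second claim. ∎

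## Appendix C. A time-uniform law of large numbers

**Lemma C.1.** *There are deterministic numbers $v_{k,n}^\infty$ and $b_{k,n}^\infty$, not depending on $N$, such that*
$$\sup_{k\le n}\big(\|v_{k,n}-v_{k,n}^\infty\|_2+\|b_{k,n}-b_{k,n}^\infty\|_2\big)\to0\qquad\text{as }N\to\infty.$$
*The convergence is uniform over all models, rules and functionals satisfying our assumptions with the same $\varepsilon$.*

*Proof.* We treat $v=v_{k,n}$; the proof for $b_{k,n}$ is identical. For $k=0$, the quantity is deterministic and does not depend on $N$, so let $k\ge1$.

*Step 1: truncation.* Fix $r\ge1$. Let $\tau^{(r)}$ and $v^{(r)}$ be obtained by setting $h_q=0$ for $q\le k-r$. If $r\ge k$, nothing changes. Otherwise,
$$\tau_{k-1}-\tau_{k-1}^{(r)}=B_{k-1}\cdots B_{k-r+1}\tau_{k-r}.$$
Lemmas A.2 and A.3, together with (A.3), give
$$\|v-v^{(r)}\|_2\lesssim\rho^r.\tag{C.1}$$

*Step 2: marked particles.* For $q\le k$, give particle $(q,i)$ the mark $\tau_q^{(r),i}\in[-r,r]$. Let $\nu_q^N$ be the weighted empirical law of the marked particles. The update rule acts on marked candidates through line 3 of Algorithm 1. When the candidates are i.i.d. with law $\nu$, let $\mathcal R_q(\nu)$ be the joint law of the output weight and marked state. Let $\mathcal T_q(\nu)$ be the weighted, normalised law of that state.

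Both maps are Lipschitz in total variation with constant $C$. To see this, couple the candidates maximally. The outputs agree unless a mismatch occurs before the rule stops, and Assumption 2(i) bounds the probability of this event by $C\|\nu-\nu'\|_{\rm TV}$.

Put $g=\omega\beta_{k,n}(\xi)/\sup\beta_{k,n}$, and let $y$ be the mark plus $f_{k,n}(\xi)-\inf f_{k,n}$. Then $\varepsilon^2\le g\le1$ and $|y|\le r+C$. By (A.4),
$$v^{(r)}=\Gamma(\mathcal R_{k-1}(\nu_{k-1}^N)),\qquad\Gamma(P)=\frac{P[g^2(y-P[gy]/Pg)^2]}{(Pg)^2}.$$
Thus $\Gamma$ is a Lipschitz function of five integrals of bounded functions, with constants depending only on $r$ and $\varepsilon$.

*Step 3: convergence over a bounded number of steps.* Fix $r'\ge1$ and put $s=(k-r-r')\vee0$. If $s>0$, condition on $\mathcal F_s$ and set $\nu_s=\nu_s^N$. If $s=0$, set $\nu_0=\phi_0\otimes\delta_0$. In either case, let $\nu_{q+1}=\mathcal T_q(\nu_q)$. We claim that, for every $d\ge1$ and $s\le q<k$,
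$$\sup_{|F|\le1}\mathbb E\big|(\nu_q^N)^{\otimes d}F-\nu_q^{\otimes d}F\big|\to0,\tag{C.2}$$
at a speed depending only on $d$, $q-s$ and $\varepsilon$.

Suppose that (C.2) holds at time $q$ for all $d$. Abort the rule if it asks for more than $d'$ candidates. This shows that, for $|F|\le1$, the integral $\mathcal R_q(\nu)^{\otimes d}F$ differs from $\nu^{\otimes dd'}F'$ by at most $d\varepsilon^{-1}(1-\varepsilon)^{d'}$. Here $|F'|\le1$, and $F'$ does not depend on $\nu$. Letting $N\to\infty$ and then $d'\to\infty$ gives the analogue of (C.2) for $\mathcal R_q(\nu_q^N)$ and $\mathcal R_q(\nu_q)$.

Next, $(\nu_{q+1}^N)^{\otimes d}F$ is a ratio of two V-statistics with bounded kernels, in variables that are conditionally i.i.d. with law $\mathcal R_q(\nu_q^N)$. Each V-statistic is within $O_d(N^{-1/2})$ in $L^2$ of the corresponding integral, and the denominator is at least $\varepsilon^d$. This proves (C.2) at time $q+1$. The base case is trivial if $s>0$, and follows from the same V-statistic bound if $s=0$.

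Since all the quantities involved are bounded for fixed $r$, we conclude that $v^{(r)}-\Gamma(\mathcal R_{k-1}(\nu_{k-1}))\to0$ in $L^2$, uniformly in $k$ and $n$.

*Step 4: removal of the truncations.* Let $v^{(r),\infty}$ be the deterministic value of $\Gamma(\mathcal R_{k-1}(\nu_{k-1}))$ when the recursion starts from $\phi_0\otimes\delta_0$ at time zero.

If $s>0$, the marks under $\nu_{k-r}$ are zero. By Assumption 2(ii) and Lemma A.1, its position marginal is within $(1-\varepsilon)^{r'}$ of $\phi_{k-r}$ in total variation. The Lipschitz bounds in Step 2 then place $\Gamma(\mathcal R_{k-1}(\nu_{k-1}))$ within $C_r(1-\varepsilon)^{r'}$ of $v^{(r),\infty}$, where $C_r$ depends only on $r$ and $\varepsilon$. Letting $N\to\infty$ and then $r'\to\infty$, we obtain
$$\sup_{k\le n}\|v^{(r)}-v^{(r),\infty}\|_2\to0\qquad\text{for every }r.$$
For fixed $k$ and $n$, the choice $r\ge k$ shows that $v$ converges in $L^2$ to a deterministic limit $v_{k,n}^\infty$. By (C.1), $|v_{k,n}^\infty-v^{(r),\infty}|\lesssim\rho^r$ for all $r$. Using (C.1) once more and letting $r\to\infty$ proves the lemma. ∎

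*Proof of Corollary 3.5.* Fix $n$. Take $h_m=0$ for $m<n$ and $h_n(x,x')=f(x')$. Then $S_n^N=\phi_n^Nf$, and $G_k=0$ for $k<n$. Hence $\hat\sigma_{n,R}^2(f)$ is an average of $R$ conditionally independent copies of $\hat\sigma_n^2$.

Since $I_{m,n-1}=0$, Lemma A.5 gives $\|I_{m,n}\|_4\lesssim N^{-1/2}\rho^{n-m}$. By (3.3),
$$\|\hat\sigma_{n,R}^2(f)-\bar\sigma_n^2\|_2\lesssim R^{-1/2}.$$
The same bound on the influences gives $\|\bar v_{m,n}\|_2\lesssim\rho^{n-m}$. As $v_{m,n-1}=0$ for $m<n$, Lemma A.3 gives $\|v_{m,n}\|_2\lesssim\rho^{n-m}$, and therefore $v_{m,n}^\infty\lesssim\rho^{n-m}$.

By Proposition B.2 and Lemma C.1, $\|\bar v_{m,n}-v_{m,n}^\infty\|_2\le\gamma_N$ for a sequence $\gamma_N\to0$ that does not depend on $m$, $n$ or $f$. Since $\sigma_n^2(f)=\sum_mv_{m,n}^\infty$,
$$\|\bar\sigma_n^2-\sigma_n^2(f)\|_2\le\sum_{j\ge0}\min(\gamma_N,C\rho^j).$$
The right-hand side tends to zero, and we take it as $\delta_N'$. ∎
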